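# CENTERS AND FINITE LENGTH OF TRAJECTORIES IN DIFFERENTIAL SYSTEMS FOR TAME SADDLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

A bounded gradient trajectory of an analytic function has finite length, however degenerate its limit may be. This theorem of Łojasiewicz [1], extended by Kurdyka [2] to functions definable in an o-minimal structure, relies on the decrease of the objective function. Saddle problems have no such decrease. Starting from the circular trajectories of $L(x,p)=xp$, Antipin [3] asked whether feedback can turn a center into a node, and he constructed controlled proximal systems that converge. Here we ask what a feedback actually has to remove. We take finite length of the trajectories as the property that distinguishes a node.

Two planar examples show what can go wrong. The saddle gradient system of $L=xp+(x^4-p^4)/4$ has the eigenvalues $\pm i$ at the origin. Its trajectories converge with speed of order $t^{-1/2}$ and have infinite length. The complex equation
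$$\dot v=i|v|^2v-|v|^4v$$
has zero linear part. Its trajectories converge with speed of order $t^{-3/4}$ and also have infinite length. In the second example the rotation slows down as the equilibrium is approached, and the linear approximation does not detect it. That field, however, is not monotone.

We prove that the second phenomenon cannot occur in a finite-dimensional monotone system whose data are semialgebraic, or are smooth and definable in an o-minimal structure. If such a system has equilibria and their linear approximations contain no rotation, then all trajectories have finite length, without any control. In the smooth case this gives an alternative: the worst-case speed is either $o(1/t)$ or at least of order $t^{-1/2}$. It also identifies the least rank of a positive semidefinite control by the derivative that produces the first case. Without smoothness, the finite length theorem holds in an o-minimal structure if and only if the structure is polynomially bounded. Kurdyka's theorem has no such restriction.

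**Uncontrolled Gradient and Proximal Systems.** Let $Q\subseteq\mathbb R^n$ and $P\subseteq\mathbb R^m$ be closed and convex. Let $L(x,p)$ be continuous and convex-concave on $\Omega=Q\times P\subseteq\mathbb R^N$. For $v=(x,p)$ and $w=(x',p')$ in $\Omega$, put
$$\Phi(w,v)=L(x',p)-L(x,p'),\qquad A(v)=\{y:\ \Phi(w,v)\ge\langle y,w-v\rangle\ \text{ for all }w\in\Omega\}.\tag{1}$$
The operator $A$ is maximal monotone [4], and $Z=A^{-1}(0)$ is the set of saddle points. The gradient system of Arrow, Hurwicz and Uzawa [5] is
$$\dot v\in-A(v),\qquad v(0)\in\operatorname{dom}A.\tag{2}$$
In (2) we allow any maximal monotone operator on $\mathbb R^N$, and $\dot v$ denotes the right derivative. Up to a change of time scale, the uncontrolled proximal system of [3] is
$$\alpha\dot v=\bar u(v)-v,\qquad \bar u(v)=\operatorname{argmin}\Big\{\tfrac12|w-v|^2+\alpha\Phi(w,v):w\in\Omega\Big\},\qquad v(0)\in\Omega.\tag{3}$$
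For (3) we assume Antipin's condition
$$|L(x,p)-L(x',p)-L(x,p')+L(x',p')|\le C|x-x'|\,|p-p'|\tag{4}$$
on every bounded subset of $\Omega$, with $C$ depending on the subset. The parameter $\alpha>0$ is arbitrary. Throughout, $Z\ne\emptyset$, and the points of $Z$ are called equilibria.

**Tame Problems and Centers.** Fix an o-minimal structure on the real field [6, 7]. A set is *tame* if its intersection with every ball is definable. We call (2) tame if the graph of $A$ is tame, and (3) tame if the graph of $L$ is tame. In the latter case the graphs of $A$ and $\bar u$ are tame too. We use the following facts.

- Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
- The domain of a definable map of one variable splits into finitely many points and intervals, on each of which all coordinates are $C^1$ and monotone. In a definable family the number of pieces is bounded, and their endpoints are definable functions of the parameters.
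- Either every positive definable function on $(0,1)$ is asymptotic to some $c\sigma^\beta$ as $\sigma\to0$, or the exponential function is definable [8]. In the first case the structure is called *polynomially bounded*.

Semialgebraic and real-analytic problems are tame in polynomially bounded structures. Larger structures admit exponentials and logarithms.

Let $J=(I+A)^{-1}$. Its generalized Jacobian $\partial J(v^*)$ in the sense of Clarke is the convex hull of the limits of $J'(v)$ as $v\to v^*$. We call $v^*\in Z$ a *center* if some matrix in $\partial J(v^*)$ has an eigenvalue $1/(1+i\omega)$ with real $\omega\ne0$. If $A$ is a $C^1$ map near $v^*$, this means that $A'(v^*)$ has a nonzero purely imaginary eigenvalue. The term thus refers only to the linear approximation. An equilibrium that is not a center may have zero eigenvalues of any multiplicity and need not be isolated.

**The Alternative for Smooth Problems.** We call (2) *smooth* if $A$ is a $C^3$ map on a neighborhood of $Z$. We call (3) smooth if $Z\subset\operatorname{int}\Omega$ and $L$ is $C^4$ near $Z$.

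**Theorem 1.** *Let* (2) *or* (3) *be smooth and tame in some o-minimal structure.*

(a) *If no equilibrium is a center, then every trajectory converges to an equilibrium and has finite length. Moreover, as $t\to\infty$,*
$$\int_t^\infty|\dot v|\to0,\qquad t\,|\dot v(t)|\to0,$$
*uniformly on compact sets of initial points.*

(b) *If $v^*$ is a center, then for every neighborhood $U$ of $v^*$ there is $c>0$ such that $\sup_{v(0)\in U}|\dot v(t)|\ge c/\sqrt t$ for all large $t$.*

Appendices 1–3 prepare the proof, and Appendix 4 completes it. It is classical that (2) acts by isometries on its limit sets [9]. For saddle systems the limiting motions are known to obey linear equations [10]. These results concern convergence, but they do not bound the length or the speed of a convergent trajectory, as part (a) does.

**Nonsmooth Problems.** The next theorem admits constraints and nondifferentiable functions. Rates are expressed through the error bound
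$$\operatorname{dist}(z,Z)\le C|y|^\gamma\qquad\text{for }y\in A(z),\quad (z,y)\text{ near }(v^*,0).\tag{5}$$

**Theorem 2.** *Let* (2) *or* (3) *be tame, and suppose that no equilibrium is a center. Then every trajectory converges to some $v^*\in Z$.*

(a) *If the structure is polynomially bounded, then* (5) *holds for some $\gamma\in(0,1)$. For every such $\gamma$,*
$$\int_t^\infty|\dot v|=O\big(t^{-\gamma/(1-\gamma)}\big),\qquad|\dot v(t)|=O\big(t^{-1/(1-\gamma)}\big).$$

(b) *In any o-minimal structure, $|\dot v(t)|=O(t^{-1}\ln^{1+\nu}t)$ for every $\nu>0$.*

The proof is in Appendix 4. The exponents in (a) are attained by $A(z)=|z|^{1/\gamma}\operatorname{sign}z$ on the line.

The closest earlier rates concern operators $I-T$ with $T$ nonexpansive, which have no centers. Under a Hölder error bound, the distance estimate $O(t^{-\gamma/(2(1-\gamma))})$ was obtained for averaged iterations in [11] and for differential systems in [12]. These results hold in Hilbert space and need no tameness. More general error bounds, including those of definable operators, are treated in [13]. For tame finite-dimensional problems, Theorem 2(a) gives twice this exponent, bounds the length, and applies to operators without the damping built into $I-T$.

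The restriction on the structure is necessary.

**Theorem 3.** *There is a convex-concave $C^2$ function of three variables, definable with the exponential function, with the following properties. Its only saddle point is interior to $\Omega$, its Hessian vanishes there, and* (2) *has a trajectory of infinite length. Consequently, an o-minimal structure is polynomially bounded if and only if all trajectories have finite length in every tame system* (2) *that has equilibria and no centers.*

The function is constructed in Appendix 5. We do not know whether the logarithm in Theorem 2(b) can be removed. For nonsmooth problems, the absence of centers is proved only to be sufficient. All constants depend on the problem, so the theorems are consistent with lower bounds such as [14], where the problem is chosen after the time horizon.

**The Least Control by a Derivative.** In [3] the velocity is added to the argument of the function. Let us apply this control to (2), with a symmetric positive semidefinite gain matrix $K$:
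$$\dot v\in-A(v+K\dot v).\tag{6}$$

**Theorem 4.** *Let* (2) *be smooth and tame. Then* (6) *is a smooth tame system of the form* (2) *with the same equilibria. It falls under Theorem* 1(a) *if and only if $Ku\ne0$ for every complex eigenvector $u$ of every $A'(v^*)$, $v^*\in Z$, whose eigenvalue is nonzero and purely imaginary.*

*If $Z$ is one point, the least rank of such a $K$ is the largest dimension of an eigenspace of this kind, and is zero if there is none. If $A$ is given by* (1), *then $K=\operatorname{diag}(I_n,0)$ always suffices.*

Thus the kernel of the Jacobian never has to be controlled. At a unique equilibrium whose nonzero imaginary eigenvalues are simple, one scalar control is enough. The proof is in Appendix 5.

The arguments rest on one observation. A trajectory that is long compared with its displacement must rotate with little damping, and three points of the graph of $A$ record this rotation. Monotonicity prevents its frequency from changing much along a short path of such triples. This is a finite-difference counterpart of the identity behind Korn's inequality, in which derivatives of the skew part of a Jacobian are expressed through its symmetric part. Short paths are obtained by definable selection, as in [2].

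## Appendix 1

We treat both systems together, setting $\alpha=0$ for (2). The letters $C,c$ denote positive constants that depend on the problem and on the bounded region under consideration.

For (2), let $y(t)$ be the element of least norm of $A(v(t))$. Put $\varepsilon(t)=0$, $s=|y|$, and $\Gamma=\operatorname{gph}A\times\{0\}$. For (3), put
$$y(v)=\frac{v-\bar u}{\alpha},\qquad\varepsilon(v)=\Phi(v,\bar u)-\alpha|y|^2,\qquad s^2=|y|^2+\frac{2\varepsilon}{\alpha},$$
and add to $\Gamma$ all points $(v,y(v),\varepsilon(v))$, $v\in\Omega$. In both cases $\dot v=-y$ and $\pi(t)=(v(t),y(t),\varepsilon(t))\in\Gamma$. For $\pi=(z,y,\varepsilon)$ and $\pi'=(z',y',\varepsilon')$ define
$$q(\pi,\pi')=\langle y-y',z-z'\rangle+\varepsilon+\varepsilon',\qquad q(t,t')=q(\pi(t),\pi(t')).$$

**Lemma 1.** *We have $q\ge0$ on $\Gamma\times\Gamma$, and in particular $\varepsilon\ge0$. For each $(z,y,\varepsilon)\in\Gamma$ there is $(\tilde z,\tilde y)\in\operatorname{gph}A$ with $|z-\tilde z|=|y-\tilde y|\le\sqrt\varepsilon$. Along a trajectory, $s$ is nonincreasing and right-continuous. For $\theta\ge0$ and $y'\in A(z')$,*
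$$2\int_t^\infty\varepsilon\le\alpha^2s(t)^2,\qquad |v(t+\theta)-z'|\le|v(t)-z'|+\Big(2\int_t^\infty\varepsilon\Big)^{1/2}+\theta|y'|,\tag{A1.1}$$
$$\int_0^\infty q(t,t+\theta)\,dt\le s(0)^2(\theta^2/2+\alpha^2).\tag{A1.2}$$

**Proof.** For (2), existence of trajectories and the properties of $y$ and $s$ are in [15, Theorem 3.1]. For (3), optimality of $\bar u$ gives
$$\Phi(w,v)\ge\Phi(\bar u,v)+\langle y,w-\bar u\rangle=\langle y,w-v\rangle-\varepsilon\qquad(w\in\Omega).$$
Points of $\operatorname{gph}A$ satisfy the resulting inequality with $\varepsilon=0$. Adding two such inequalities gives $q\ge0$, since $\Phi(w,v)=-\Phi(v,w)$. The nearby graph point is $\tilde z=J(z+y)$, $\tilde y=z+y-\tilde z$.

The map $\bar u$ is bounded on bounded sets. Adding its optimality inequalities at two points and using (4) shows that it is Lipschitz there. Hence (3) has a unique local solution, which stays in $\Omega$ because
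$$v(t+\theta)=e^{-\theta/\alpha}v(t)+\frac1\alpha\int_0^\theta e^{(\theta'-\theta)/\alpha}\,\bar u(v(t+\theta'))\,d\theta'.\tag{A1.3}$$
We use the regularized gap function (cf. [16]) as the duality gap is used for best-response dynamics in [17]:
$$G(v)=\max_{w\in\Omega}\{\Phi(v,w)-|w-v|^2/(2\alpha)\}=\alpha s^2/2.$$
Bound $G(v(t))$ from below by inserting the maximizer for $v(t+\theta)$. Then apply convexity of $\Phi(\cdot,w)$ to (A1.3) and let $\theta\downarrow0$. The upper right derivative of $G(v(t))$ is at most
$$-\Phi(v,\bar u)/\alpha+|y|^2=-\varepsilon/\alpha.$$
This proves the monotonicity of $s$ and the first inequality in (A1.1).

The second follows by integrating $\frac12\frac d{dt}|v-z'|^2\le\varepsilon+|y'||v-z'|$. With $z'\in Z$ it shows that trajectories are bounded and exist for all time. Finally, (A1.2) follows from
$$q(t,t+\theta)=-\tfrac12\tfrac d{dt}|v(t+\theta)-v(t)|^2+\varepsilon(t)+\varepsilon(t+\theta).\qquad∎$$

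Fix $v^*\in Z$ and a bounded nondecreasing definable function $r>0$ on an interval $(0,\sigma_1]$. Put
$$\Gamma(\sigma)=\{(z,y,\varepsilon)\in\Gamma:\ |z-v^*|\le r(\sigma),\ |y|\le\sigma,\ \varepsilon\le\alpha\sigma^2\}.$$
This is a definable family of compact sets. A trajectory has *level* $\sigma$ if $s(0)\le\sigma$ and $\pi(t)\in\Gamma(\sigma)$ for all $t\ge0$. For such a trajectory define
$$w_h(t)=\int_0^h\frac{2(h-\theta)}{h^2}\,y(t+\theta)\,d\theta=-\frac2{h^2}\int_0^h(v(t+\theta)-v(t))\,d\theta.\tag{A1.4}$$

Let $\delta=1/(1200(N+1)^2)$. If $\alpha>0$, or if the system is smooth and $\sigma_1$ is small, then $|y(t+\theta)-y(t)|\le C\sigma\theta$. In these cases fix a power of two $h_0$ such that $|y-w_{h_0}|\le\delta\sigma$. Otherwise put $h_0=0$. Let $\mathcal D=\{2^j:j\in\mathbb Z,\ 2^j\ge h_0\}$.

For $H\in\mathcal D$, call $t$ an *$H$-turning time* if
$$|\langle w_H(t),y(t)-w_h(t)\rangle|>3\delta\sigma^2\quad\text{for some }h\in\mathcal D,\ h\le2H.$$

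**Lemma 2.** *Let $|y(t)|\ge\sigma/4$ and $|w_{H'}(t)|\le3\delta\sigma$, where $H'\in\mathcal D$. Then $t$ is an $H$-turning time for some $H\le H'$.*

**Proof.** Suppose not. Choose $h\in\mathcal D$, $h\le H'$, with $|y(t)-w_h(t)|\le\delta\sigma$. When $h_0=0$ this is possible because $y$ is right-continuous. Let $u_0,\dots,u_k$ be the vectors $y,w_h,w_{2h},\dots,w_{H'}$ divided by $\sigma$. For $i\le j+1$ we have $|\langle u_j,u_0-u_i\rangle|\le3\delta$, and therefore
$$|\langle u_i,u_j\rangle-|u_j|^2|\le6\delta.$$
In particular, consecutive numbers $|u_j|^2$ differ by at most $12\delta$.

Put $\mu=1/(16(N+1))$. For $l=1,\dots,N+1$, take the last $u_j$ with $|u_j|^2\ge l\mu$. Since $|u_k|^2<\mu$, it satisfies $|u_j|^2\le l\mu+12\delta$. The Gram matrix of these $N+1$ vectors differs entrywise from $\mu\min(l,l')$ by at most $18\delta$.

The inverse of the matrix $\min(l,l')$ is tridiagonal with absolute row sums at most $4$, so the least eigenvalue of $\min(l,l')$ is at least $1/4$. Since $18\delta(N+1)<\mu/4$, the Gram matrix is nonsingular. This is impossible in $\mathbb R^N$. ∎

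## Appendix 2

Consider points $\pi_i=(z_i,y_i,\varepsilon_i)\in\Gamma$, $i=0,1,2$, and parameters $\sigma,H>0$. Let $\bar z,\bar y$ be the arithmetic means of the $z_i$ and the $y_i$. Define
$$e_i=\frac{z_i-z_0}{\sigma H},\qquad g_i=\frac{y_i-y_0}\sigma,\qquad\xi=(e_1,e_2,g_1,g_2),\qquad D=\sum_{i,j=0}^2q(\pi_i,\pi_j).$$
The *lifetime* of the triple is $\sigma^2H^2/D\in(0,\infty]$. The triple is a *$(\sigma,H)$-loop* if it lies in $\Gamma(\sigma)$ and
$$|e_1|,|e_2|\le2,\qquad|\langle e_1,g_2\rangle|\ge\delta.$$
For a damped planar rotation, $\sigma$ corresponds to the speed, $H$ to the period, and the lifetime to the damping time. The supremum of an empty set of lifetimes is taken to be zero.

For a trajectory of level $\sigma$ and $H\in\mathcal D$, put
$$f_H(t)=\varepsilon(t)+\sum_{h\in\mathcal D,\ h\le2H}\frac1h\int_{|\theta|\le h,\ t+\theta\ge0}q(t,t+\theta)\,d\theta,$$
$$f_H^*(t)=\max\Big\{f_H(t),\ \sup_{h>0}\frac1h\int_t^{t+h}f_H\Big\}.$$
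Since $\alpha\le Ch$ on $\mathcal D$, Lemma 1 gives $\int_0^\infty f_H\le C\sigma^2H^2$. By the Hardy–Littlewood maximal inequality,
$$\operatorname{meas}\{f_H^*\ge\lambda\}\le C\sigma^2H^2/\lambda.\tag{A2.1}$$

**Lemma 3.** *Let $\tau_H$ be the supremum of the lifetimes of the $(\sigma,H)$-loops $(\pi(t),\pi(t+\theta),\pi(t+\theta'))$ with $t<T$ and $0\le\theta,\theta'\le2H$. Then the $H$-turning times in $[0,T)$ have measure at most $C\tau_H$.*

**Proof.** We may assume $\tau_H<\infty$. Let $\theta$ be uniform on $[0,H]$, and let $\theta'$ be independent of it with density $2(h-\theta')/h^2$ on $[0,h]$, where $h\le2H$. The quantity
$$|\langle v(t+\theta)-v(t),\,y(t+\theta')-y(t)\rangle|$$
is always at most $2\sigma^2H$. It is at most $\delta\sigma^2H$ unless the triple is a loop, and for a loop $\tau_HD\ge\sigma^2H^2$. Thus it is at most $\delta\sigma^2H+2\tau_HD/H$.

The mean of each term of $D$ is at most $Cf_H^*(t)$. For the term $q(t+\theta,t+\theta')$, average first in $\theta$ to get at most $2f_H(t+\theta')$, and then average in $\theta'$. Now (A1.4) gives
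$$|\langle w_H,y-w_h\rangle|\le2\delta\sigma^2+C\tau_Hf_H^*(t)/H^2.$$
It remains to apply (A2.1). ∎

We write $V(\cdot)$ for total variation.

**Lemma 4.** *Consider a continuous path of triples in $\Gamma$ and of parameters $(\sigma,H)$, along which each of $\sigma,H$ varies by a factor of at most two. Suppose that $|e_i|,|g_i|\le3$, $|\langle e_1,g_2\rangle|\ge\delta/2$, and all lifetimes are at least $\tau$. Then the end values $H,H'$ satisfy*
$$\Big|\ln\frac{H'}H\Big|\le C\Big(V(\xi)+\frac H\tau+\sqrt{\frac{V(\bar z)V(\bar y)}{\sigma^2\tau}}\Big).\tag{A2.2}$$

**Proof.** For any two triples, expansion gives
$$\sigma\sigma'\big(H\langle e_1,g_2'\rangle+H'\langle g_1,e_2'\rangle\big)=q(\pi_1,\pi_0')+q(\pi_0,\pi_2')-q(\pi_1,\pi_2')-q(\pi_0,\pi_0'),$$
$$\sum_{i,j}q(\pi_i,\pi_j')=9\langle\bar z-\bar z',\bar y-\bar y'\rangle+(D+D')/2.$$
Since $q\ge0$, the second expression bounds the absolute value of the first. For equal triples this gives $|\langle e_1,g_2\rangle+\langle g_1,e_2\rangle|\le H/\tau$. For two triples on the path it therefore gives
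$$\frac\delta2|H-H'|\le C\Big(H|\xi-\xi'|+\frac{H^2}\tau+\frac{|\bar z-\bar z'|\,|\bar y-\bar y'|}{\sigma^2}\Big).$$
Cut the path into $k$ pieces on which $\bar z$ has equal variation, and add these estimates:
$$\Big|\ln\frac{H'}H\Big|\le C\Big(V(\xi)+\frac{kH}\tau+\frac{V(\bar z)V(\bar y)}{k\sigma^2H}\Big).$$
Take $k=1+\lfloor\sqrt{\tau V(\bar z)V(\bar y)}/(\sigma H)\rfloor$. ∎

**Lemma 5.** *Fix $\sigma$ and a ball of radius $\varrho$. Let $\tau_H$ be the supremum of the lifetimes of some collection of $(\sigma,H)$-loops with $\bar z$ in this ball. For every $\lambda>0$,*
$$\#\{H\in2^{\mathbb Z}:H\le c\lambda,\ \tau_H>\lambda\}\le C\big(1+\sqrt{\varrho/(\sigma\lambda)}\big).\tag{A2.3}$$
*For any set of powers of two on which $H\le H'$ and $\tau_H\le\tau'$,*
$$\sum\tau_H\le C\big(H'+\tau'+\sqrt{\varrho\tau'/\sigma}\big).\tag{A2.4}$$
*The constants do not depend on $\sigma$, $\lambda$, or the ball.*

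**Proof.** For each real $H$ for which it is possible, select a loop with $\bar z$ in the ball and lifetime greater than $\lambda$. Make the selection definable jointly in $H,\sigma,\lambda$ and the ball. Its domain in $H$ splits into a bounded number of points and intervals, on each of which the selection is continuous and all coordinates of $\xi,\bar z,\bar y$ are monotone. Summed over the intervals, their variations are at most $C$, $C\varrho$, and $C\sigma$, respectively.

For all but a bounded number of the values $H$ counted in (A2.3), the segment $[H,2H]$ lies in one of these intervals. Apply (A2.2) to it. For small $c$ the term $H/\lambda$ is absorbed on the left. Summation and the Cauchy–Schwarz inequality give (A2.3).

To obtain (A2.4), integrate $\#\{H:\tau_H>\lambda\}$ over $0<\lambda<\tau'$. The pairs with $H>c\lambda$ contribute at most $\sum H/c\le2H'/c$. ∎

## Appendix 3

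In this appendix no equilibrium is a center. We first record two facts.

**Lemma 6.** (i) *Let $\zeta$ be Lipschitz on an interval, and let $\eta=-\dot\zeta\in B(\zeta)$ almost everywhere, where $B$ is maximal monotone. Suppose that*
$$\langle\eta(\theta)-\eta(\theta'),\zeta(\theta)-\zeta(\theta')\rangle=0\quad\text{for almost all }(\theta,\theta').$$
*Let $E$ be the span of the differences of values of $\zeta$. Then there is a skew map $S:E\to E$ with $\eta(\theta)-\eta(\theta')=S(\zeta(\theta)-\zeta(\theta'))$ almost everywhere. The closed convex hull of the essential range of $(\zeta,\eta)$ lies in $\operatorname{gph}B$. Hence the resolvent of $B$ is affine, with linear part $(I+S)^{-1}$, on a convex set spanning a translate of $E$.*

(ii) *Let $v_j\to z^*\in Z$ and $\sigma_j\to0$, and let $J_j(w)=(J(v_j+\sigma_jw)-v_j)/\sigma_j$ converge locally uniformly. If the limit has the affine property in* (i), *then $S=0$.*

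**Proof.** (i) Let $W\subseteq E\times E$ be the span of the differences of points in the essential range. By polarization, $\langle z,y'\rangle+\langle z',y\rangle=0$ for all $(z,y),(z',y')\in W$. The first projection of $W$ is $E$, so $(0,y)\in W$ implies $y=0$. Thus $W$ is the graph of a skew map.

For $(z',y')\in\operatorname{gph}B$, the function $\langle y-y',z-z'\rangle$ is affine on translates of $W$. It is nonnegative on the essential range, and hence on its closed convex hull. By maximality the hull lies in the graph.

(ii) Take a cube of dimension $\dim E$ in the set where the limit is affine. After arbitrarily small translations of the cube, $J_j$ is differentiable almost everywhere on it. Let $M_j$ be the mean of $J_j'$ over such a translate. Every cluster point of $M_j$ lies in $\partial J(z^*)$.

For an edge vector $e$, the vector $M_je$ is a mean of differences $J_j(w+e)-J_j(w)$ over a face, so it tends to $(I+S)^{-1}e$. If $S\ne0$, the cluster point has an eigenvalue $1/(1+i\omega)$ with $\omega\ne0$, and $z^*$ is a center. ∎

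**Lemma 7.** *For each fixed $H\in\mathcal D$, the measure of the $H$-turning times is bounded uniformly over all trajectories of sufficiently small level $\sigma$.*

**Proof.** By (A2.1) it suffices to show that $f_H^*\ge c\sigma^2$ at turning times. Suppose instead that there are trajectories of levels $\sigma_j\to0$ and turning times $t_j$ with $f_H^*(t_j)=o(\sigma_j^2)$. Let $h_j\le2H$ be the values in the definition of turning, and let $v_j$ be the positions at $t_j$. On $[0,2H]$ put
$$\zeta_j(\theta)=(v(t_j+\theta)-v_j)/\sigma_j,\qquad\eta_j(\theta)=y(t_j+\theta)/\sigma_j.$$
Lemma 1 gives $|J(v_j)-v_j|\le C\sigma_j$. Along a subsequence, $v_j\to z^*\in Z$, $\zeta_j\to\zeta$ uniformly, $\eta_j\rightharpoonup\eta$ in $L^2$, and $J_j$ converges locally uniformly to the resolvent of a maximal monotone operator $B$.

After division by $\sigma_j^2$, the integrals of $\varepsilon$ over the interval and of $q$ over its square tend to zero. Passing to the limit in the inequality $q\ge0$ against graph points, we see that $(\zeta,\eta)$ satisfies the hypotheses of Lemma 6(i). By (ii), $\eta$ is constant. Hence $\zeta(\theta)=-\theta\eta$ and $w_H(t_j)/\sigma_j\to\eta$.

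Let $\theta,\theta'$ be distributed as in Lemma 3, with $h=h_j$. The bound on $f_H^*$ implies that
$$\langle\eta_j(\theta')-\eta_j(\theta),\zeta_j(\theta')-\zeta_j(\theta)\rangle\to0$$
in mean. So $(\theta-\theta')\langle\eta_j(\theta')-\eta_j(\theta),\eta\rangle\to0$ in mean. The factor $\theta-\theta'$ can be dropped, because $\theta$ is uniform and independent of $\theta'$, and $|\eta_j|\le1$. The same reasoning applies with $\theta'=0$.

Subtracting and averaging gives $\langle y(t_j)-w_{h_j}(t_j),\eta\rangle=o(\sigma_j)$. This contradicts the choice of $t_j$. ∎

**Lemma 8.** *Every trajectory converges to an equilibrium, and $s(t)\to0$.*

**Proof.** Take $t_j\to\infty$ such that $v(t_j+\cdot)\to\zeta$ locally uniformly. By Lemma 1, the bounded curve $\zeta$ satisfies Lemma 6(i) with $B=A$. The time means of $(\zeta,\eta)$ have a cluster point $(z^*,0)$ in the convex hull, so $z^*\in Z$. Lemma 6(ii), with $v_j=z^*$, gives $S=0$. Since $\zeta$ is bounded, it is constant. By (A1.1), $v(t)\to z^*$.

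If $\alpha>0$ or the system is smooth, then $s\to0$ by continuity. In the remaining case suppose that $s\downarrow s_\infty>0$. Take $v^*=z^*$, $r=1$, and $\sigma=2s_\infty$. After a time shift the trajectory has level $\sigma$.

By (A2.3) with $\lambda=1$, there is $H'\in\mathcal D$ such that $\tau_H\le1$ for all $H\le H'$ in $\mathcal D$. By (A2.4) and Lemma 3, the turning times at these scales have finite total measure. But $w_{H'}(t)\to0$, so by Lemma 2 every large $t$ is such a turning time. This is a contradiction. ∎

Let $X(\sigma)$ be the projection of $\Gamma(\sigma)$ on the $z$-space. Put
$$\kappa=\frac\delta{1+\sqrt\alpha},\qquad d(\sigma)=\max_{z\in X(\sigma)}\operatorname{dist}(z,X(\kappa\sigma)).$$
By Lemma 1, every point of $X(\sigma)$ is within $d(\sigma)+C\sigma$ of a point $z'$ for which $A(z')$ contains a vector of norm at most $\delta\sigma$. For a trajectory of level $\sigma$, (A1.1) then gives
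$$|v(t+\theta)-v(t)|\le2d(\sigma)+C\sigma+\delta\sigma\theta.$$
Hence, for a large constant $C_1\ge\max(1,h_0)$,
$$|w_H|\le3\delta\sigma\qquad\text{whenever }H\ge H_*(\sigma):=C_1(1+d(\sigma)/\sigma).\tag{A3.1}$$
Given $H_1\ge1$, let $\tau_*(\sigma)$ be the supremum of the lifetimes of all $(\sigma,H)$-loops with real $H\in[h_0,2H_*(\sigma)]\setminus[1/H_1,H_1]$.

**Lemma 9.** *Fix $H_1$ and let $\sigma$ be small. If a trajectory of level $\sigma$ has $s>\sigma/2$ on $[0,T)$, then*
$$T\le C(H_*(\sigma)+\tau_*(\sigma)).\tag{A3.2}$$

**Proof.** It suffices to treat finite $T$ and $\tau_*$. By (A1.1), the times $t<T$ with $|y(t)|<\sigma/4$ have measure at most $6\alpha$. By Lemma 2 and (A3.1), every other time is $H$-turning for some $H\le2H_*$.

The finitely many scales in $[1/H_1,H_1]$ contribute a bounded measure, by Lemma 7. For the other scales use Lemma 3 and (A2.4), with the ball of radius $\sigma(T+4H_*)$ about $v(0)$. We obtain
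$$T\le C\big(H_*+\tau_*+\sqrt{(T+H_*)\tau_*}\big),$$
which implies (A3.2). ∎

## Appendix 4

It remains to estimate $\tau_*$. If $\tau_*$ is bounded as $\sigma\to0$, all the estimates for it below are immediate. So suppose that it is unbounded.

The definable function $\tau(\sigma)=\frac12\min\{\tau_*(\sigma),\sigma^{-2}\}$ then increases to infinity as $\sigma\downarrow0$. Among the loops that define $\tau_*(\sigma)$, select definably one with lifetime greater than $\tau(\sigma)$, and call its scale $H(\sigma)$. Near zero this path is $C^1$, and $H$ and all coordinates of $\xi,\bar z,\bar y$ are monotone. The limit
$$\beta=\lim_{\sigma\to0}\frac{d\ln H}{d\ln\sigma}\in[-\infty,\infty]$$
exists.

If $\beta\ne0$, apply Lemma 4 on a segment $[\sigma',\sigma]\subseteq[\sigma/2,\sigma]$ over which $\ln H$ changes by $\frac12\min(|\beta|,1)\ln2$. On this segment $V(\xi)\to0$ and $V(\bar y)\le C\sigma$. Thus $c\le H/\tau+\sqrt{V(\bar z)/(\sigma\tau)}$. It follows that $\tau=O(1/\sigma)$, so the truncation in the definition of $\tau$ is inactive, and
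$$\sigma\tau_*(\sigma)\le C\big(\sigma H_*(\sigma)+V(\bar z;[\sigma/2,\sigma])\big)\qquad(\beta\ne0).\tag{A4.1}$$
The theorems differ in their treatment of $\beta=0$.

**Proof of Theorem 1(a).** Choose a constant $r$ so that the trajectories from the given compact set stay within $r$ of $v^*$. We claim that, for $H_1$ large enough,

$$\text{no loop has }H\ge H_1,\quad\sigma\le H^{-8},\quad\text{and lifetime at least }H^8.\tag{A4.2}$$

Otherwise there is a definable path of such loops, parametrized by $H\to\infty$. They approach $Z$, where $A$ is smooth. Since $\varepsilon_i\le D\le\sigma^2H^{-6}$, Lemma 1 gives $y_i=A(z_i)+O(\sigma H^{-3})$. Taylor's formula yields
$$A(\bar z)=O(H^{-7}),\qquad g_i=HA'(\bar z)e_i+O(H^{-3}).$$
Enlarge each triangle about its barycenter. With $\sigma'=H^{-4}$, put
$$z_i'=\bar z+(\sigma'/\sigma)(z_i-\bar z),\qquad y_i'=A(z_i'),\qquad\varepsilon_i'=0.$$
The new triangle has size $O(H^{-3})$. With the parameters $(\sigma',H)$, Taylor's formula gives
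$$e_i'=e_i,\qquad g_i'=g_i+O(H^{-2}),\qquad\bar y'=O(H^{-6}).$$
Consequently
$$\frac{D'}{\sigma'^2H}\le\frac D{\sigma^2H}+O(H^{-2})=O(H^{-2}),$$
so the new lifetime is at least $cH^3$. The new path is definable, so its coordinates are eventually monotone. Apply Lemma 4 to it on $[H,2^{1/4}H]$. The left side of (A2.2) is constant, while the right side is $o(1)+O(H^{-2})+O(H^{-1/2})$. This proves (A4.2).

Take also $H_1\ge1/h_0$, so that the selected loops have $H\ge H_1$. If $\beta=0$, then $H=\sigma^{-o(1)}$, and (A4.2) gives $\tau_*=O(\sigma^{-1/2})$. Together with (A4.1) and (A3.2), this shows in all cases that
$$\sigma T\le C\big(\sqrt\sigma+d(\sigma)+V(\bar z;[\sigma/2,\sigma])\big),\tag{A4.3}$$
where the last term is absent if $\tau_*$ is bounded.

Select definably a maximizer $z^\circ(\sigma)$ in the definition of $d(\sigma)$. Since $z^\circ(\kappa\sigma)\in X(\kappa\sigma)$, we have $d(\sigma)\le V(z^\circ;[\kappa\sigma,\sigma])$. Both $z^\circ$ and $\bar z$ are bounded and have monotone coordinates near zero, so their variations are finite.

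Apply (A4.3) on the successive time intervals where $2^{-j-1}\sigma<s\le2^{-j}\sigma$. Whenever $s(t)\le\sigma$, summation gives
$$\int_t^\infty s\le C\big(\sqrt\sigma+V(z^\circ;(0,\sigma])+V(\bar z;(0,\sigma])\big).$$
The right side tends to zero with $\sigma$.

Finally, $s(t)\to0$ uniformly on the compact set. This follows from Lemma 8 and Dini's theorem, applied to $s$ if $\alpha>0$ and to $\operatorname{dist}(v(t),Z)$ if $\alpha=0$. Since $|\dot v|\le s$ and $ts(t)\le2\int_{t/2}^ts$, part (a) follows. ∎

**Proof of Theorem 1(b).** Let $v^*=0$, $M=A'(0)$, and $M_s=(M+M^\top)/2$. The field $y(v)$ is $C^3$ near zero, by the implicit function theorem when $\alpha>0$. It has the expansion
$$y(v)=Bv+Y_2(v)+O(|v|^3),\qquad B=(I+\alpha M_s)^{-1}M,$$
with $Y_2$ quadratic. The function $\varepsilon(v)$ is also $C^3$, and $\varepsilon(v)=\frac12\alpha^2\langle M_sBv,Bv\rangle+O(|v|^3)$.

Let $E$ be the largest $M$-invariant subspace of $\ker M_s$. On $E$ we have $M^\top=-M$, so $E$ and $E^\perp$ are invariant under $M$, $M_s$, and $B$. On $E$ the map $B=M$ is skew. If $Bu=\lambda u$, then
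$$\operatorname{Re}\lambda\cdot u^*(I+\alpha M_s)u=u^*M_su.$$
Thus the eigenvalues of $B$ on $E^\perp$ have positive real parts. Eigenvectors of $M$ with imaginary eigenvalues lie in the complexification of $E$.

On $E\times E$, the nonnegative function
$$\langle y(v)-y(v'),v-v'\rangle+\varepsilon(v)+\varepsilon(v')$$
has no Taylor terms of order less than three. Its cubic part must therefore vanish. The portion of that part which is quadratic in $v$ and linear in $v'$ is $-\langle Y_2(v),v'\rangle$. Hence $Y_2(E)\subseteq E^\perp$.

Take a unit vector $u$ in a plane on which $M$ has the eigenvalues $\pm i\omega\ne0$, and let $v(0)=\varrho u$. By (A1.1), $|v(t)|\le C\varrho$. Variation of constants shows that the component of $v(t)$ in $E^\perp$ is $O(\varrho^2)$. The nonlinear term in the equation on $E$ is then $O(\varrho^3)$. Therefore
$$|v(t)-\varrho e^{-Mt}u|\le C(\varrho^2+t\varrho^3),\qquad|\dot v(t)|\ge|\omega|\varrho-C(\varrho^2+t\varrho^3).$$
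Choose $\varrho=c/\sqrt t$ with $c$ small. ∎

**Proof of Theorem 2.** By Lemma 8, $v(t)\to v^*$ and $s(t)\to0$. For a small $r_0>0$ put
$$\mu(\sigma)=\sup\{\operatorname{dist}(z,Z):y\in A(z),\ |z-v^*|\le r_0,\ |y|\le(1+\sqrt\alpha)\sigma\}.$$
This definable function tends to zero with $\sigma$. In a polynomially bounded structure it is bounded by a positive power of $\sigma$, which gives (5).

By (A1.1), $|v(t)-v^*|\le2\operatorname{dist}(v(t),Z)+\alpha s(t)$. Take $r(\sigma)=C(\sigma+\mu(\sigma))$ with $C\ge1$ large. By Lemma 1, the trajectory starting at any late time with $s(t)\le\sigma$ has level $\sigma$. Also $d(\sigma)\le r(\sigma)$, because $v^*\in X(\kappa\sigma)$.

We now choose $H_1$. Put $\lambda(\sigma)=r(\sigma)/\sigma$. Let $\mathcal H_\sigma$ be the set of $H$ for which some $(\sigma,H)$-loop has lifetime greater than $\lambda(\sigma)$. Every loop has $H\le4\lambda/\delta$. Hence, by (A2.3) with $\varrho=r(\sigma)$, the set $\mathcal H_\sigma$ contains a bounded number of powers of two.

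For small $\sigma$, this set consists of finitely many points and intervals with monotone definable endpoints. The ratio of the endpoints of each interval is bounded. As $\sigma\to0$, each piece therefore tends to zero, tends to infinity, or stays in a compact subset of $(0,\infty)$. Choose $[1/H_1,H_1]$ to contain all pieces of the last kind.

If $\tau\le\lambda$ near zero, or if $\beta\ne0$, then $\tau_*=O(\lambda)$, by (A4.1) in the second case. In the remaining case, $\beta=0$ and $H(\sigma)$ tends to zero or infinity.

(a) The remaining case is impossible in a polynomially bounded structure. Thus (A3.2) gives $\sigma T\le Cr(\sigma)\le C\sigma^\gamma$. Summing over levels, we find for large $t$ that
$$\ell(t):=\int_t^\infty s\le Cs(t)^\gamma.$$
Hence $\dot\ell\le-c\ell^{1/\gamma}$, and $\ell(t)=O(t^{-\gamma/(1-\gamma)})$. The speed estimate follows from $ts(t)\le2\ell(t/2)$.

(b) In the remaining case the exponential function is definable. So one of $\sigma\tau(\sigma)$ and $\ln^{1+\nu}(1/\sigma)$ dominates the other near zero. Suppose that the first dominates. Since $\sigma H$ is bounded, Lemma 4 bounds the change of $\ln H$ on $I_j=[2^{-j-1},2^{-j}]$ by
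$$C\Big(V(\xi;I_j)+j^{-1-\nu}+\sqrt{V(\bar z;I_j)\,j^{-1-\nu}}\Big).$$
These bounds are summable, so $\ln H$ has a finite limit, a contradiction.

In all cases, then, $T=O(\sigma^{-1}\ln^{1+\nu}(1/\sigma))$. The total time needed to reach $s\le\sigma$ has the same bound, and this is (b). ∎

## Appendix 5

**Proof of Theorem 3.** Here $x,z$ are scalar minimizing variables and $p$ is the maximizing variable. Choose piecewise polynomial $C^2$ functions $\chi,\vartheta$ such that

- $\chi(a)=a$ for $|a|\le3$, and $\chi(a)=0$ for $|a|\ge4$;
- $0\le\vartheta\le1$, $\vartheta(a)=1$ for $|a|\le2$, and $\vartheta(a)=0$ for $|a|\ge3$.

Let $\psi$ be the even $C^2$ function that vanishes on $[-1,1]$ and has $\psi''(a)=a-1$ on $[1,2]$ and $\psi''(a)=(2/a)^{3/2}$ for $a\ge2$. It is semialgebraic, and $\psi'$ is bounded. Put
$$\Lambda(a,b)=\chi(a)\chi(b)+\tfrac12a^2\vartheta(a)(1-\vartheta(b)).$$
Choose $k_1\ge1$ so large that $\Lambda_{bb}\le k_1\psi''(b)$ everywhere, and that $\Theta=\Lambda+k_1\psi(a)$ satisfies $\Theta_{aa}\ge\psi''(a)$ for $|a|\ge2$.

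For $z>0$ and a constant $k_2$ to be chosen, define
$$\rho=e^{-1/z},\qquad g=k_2(1+4z)\rho,\qquad U(x,z)=x^4+\vartheta(x/z^4)\big[\tfrac12gx^2+k_1z\rho^2\psi(x/\rho)\big],$$
$$L=k_2z^4\rho+U(x,z)-U(p,z)+z\rho^2\Lambda(x/\rho,p/\rho).$$
For $z\le0$ put $L=z^4+x^4-p^4$. The domain is $x,p\in\mathbb R$, $|z|\le z_0$, with $z_0$ small.

As $z\downarrow0$, the function $L-x^4+p^4$ and its first and second derivatives tend to zero uniformly. Hence $L$ is $C^2$ and its Hessian vanishes at the origin.

*Convexity and concavity.* Let $z>0$ be small, and write $a=x/\rho$, $b=p/\rho$. The term $U-x^4$ is $O(\rho z^5)$, and each of two differentiations in $z$ costs a factor $O(z^{-2})$. Therefore
$$L_{zz}=k_2\rho(1+o(1))$$
uniformly in $x,p$.

For $|p|\le2z^4$, we have $L_{pp}\le0$ by the choice of $k_1$. For $|p|\ge2z^4$, we have $L_{pp}=-12p^2+O(\rho^{3/4})<0$. Likewise, for $|x|\ge2z^4$ we have $L_{xx}\ge z^8$ and $L_{xz}=O(\rho^{3/4})$, so the Hessian in $(x,z)$ is positive definite there.

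For $|x|\le2z^4$,
$$L_{xx}=12x^2+g+z\Theta_{aa},\qquad L_{xz}=g'x+\rho\Theta_a+\frac\rho zR,\qquad R=\Theta_a-a\Theta_{aa}-b\Theta_{ab}.$$
Both $\Theta_a$ and $R$ are bounded. If $|a|\ge2$, then $L_{xx}\ge12x^2+z(2\rho/|x|)^{3/2}\ge\rho^{7/8}$. If $|a|\le2$, then
$$\Theta_{aa}=1-\vartheta(b)+k_1\psi''(a),$$
$$R=\chi(b)-b\chi'(b)+ab\,\vartheta'(b)+k_1(\psi'(a)-a\psi''(a)).$$
Here $R^2\le C\Theta_{aa}$. Indeed, $\chi-b\chi'$ vanishes unless $\vartheta(b)=0$, the nonnegative $C^2$ function $1-\vartheta$ satisfies $\vartheta'^2\le C(1-\vartheta)$, and $|\psi'|\le\psi''\le1$ on $[-2,2]$.

In both cases $(\rho R/z)^2=o(\rho)L_{xx}$. Also $(g'x)^2=o(\rho)L_{xx}$ and $L_{xx}\ge k_2\rho$. Hence
$$L_{xz}^2\le(C_0/k_2+o(1))\,\rho L_{xx},$$
where $C_0$ does not depend on $k_2$. Choose $k_2^2>2C_0$ and then $z_0$ small. This gives $L_{xz}^2\le L_{xx}L_{zz}$, so $L$ is convex-concave.

We have $L(x,z,0)>0$ for $(x,z)\ne0$, and $L(0,0,p)=-p^4$. Thus the origin is the only saddle point, and it is not a center.

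*A trajectory of infinite length.* In the region $|x|,|p|\le\rho(z)$, system (2) reads
$$\dot x=-zp-gx-4x^3,\qquad\dot p=zx-gp-4p^3,\qquad\dot z=-z^2g+O(\rho^2).$$
Let $\varrho=(x^2+p^2)^{1/2}$. Then
$$\frac d{dt}\ln\varrho=-g+O(\rho^2),\qquad\frac d{dt}\ln\rho=-g+O(\rho^2/z^2).$$
Consequently $\frac d{dz}\ln(\varrho/\rho)=O(\rho/z^4)$, which is integrable at zero.

Start with $z$ small and $\varrho=\rho/2$. Then $\varrho/\rho$ remains in $[1/3,2/3]$, the trajectory stays in the region, and $z\downarrow0$. Its speed is at least $z\rho/4$, whereas $|\dot z|\le2k_2z^2\rho$. Its length is therefore at least
$$\int_0^{z(0)}\frac{dz}{8k_2z}=\infty.$$
The last assertion of the theorem follows from this example, Theorem 2(a), and the dichotomy of [8]. ∎

**Proof of Theorem 4.** System (6) is (2) for $A_K=(A^{-1}+K)^{-1}$. This operator is maximal monotone, has a tame graph, and has the zero set $Z$.

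Let $v^*\in Z$ and $M=A'(v^*)$. The matrix $MK$ has the same eigenvalues as the monotone matrix $K^{1/2}MK^{1/2}$, so $I+MK$ is invertible. By the implicit function theorem, $y=A(v-Ky)$ defines a $C^3$ selection of $A_K$ near $v^*$. A monotone operator with a continuous selection on an open set is single-valued there. Thus $A_K$ is smooth near $Z$, with Jacobian $(I+MK)^{-1}M$ at $v^*$.

Suppose that $u$ is an eigenvector of this Jacobian with eigenvalue $i\omega\ne0$. Put $u'=u-i\omega Ku$. Then $Mu'=i\omega u$, and
$$0\le\operatorname{Re}(u'^*Mu')=-\omega^2u^*Ku.$$
Hence $Ku=0$ and $Mu=i\omega u$. Conversely, these two equalities make $u$ an eigenvector of the Jacobian with eigenvalue $i\omega$. This proves the criterion.

The criterion says that $K$ is injective on each of the eigenspaces in question. Its rank must therefore be at least their largest dimension $k$. If $Z$ is a point, there are finitely many such eigenspaces. A generic real $k\times N$ matrix $W$ is injective on all of them, and we may take $K=W^\top W$.

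Finally, let $A$ be given by (1), and let $Mu=i\omega u$ with $\omega\ne0$ and $u=(0,u_p)$. Then $M_su=0$, so $L_{pp}u_p=0$. The second block of the eigenvalue equation gives $i\omega u_p=0$. Hence $u=0$, and $K=\operatorname{diag}(I_n,0)$ satisfies the criterion. ∎

## LITERATURE CITED

1. Łojasiewicz S., Sur les trajectoires du gradient d'une fonction analytique, in: *Seminari di Geometria 1982–1983*, Bologna (1984), pp. 115–117.

2. Kurdyka K., On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier*, 48, pp. 769–783 (1998).

3. Antipin A.S., Controlled proximal differential systems for saddle problems, *Differential Equations*, 28, No. 11, pp. 1498–1510 (1992).

4. Rockafellar R.T., Monotone operators associated with saddle-functions and minimax problems, *Proc. Sympos. Pure Math.*, 18, Part 1, pp. 241–250 (1970).

5. Arrow K.J., Hurwicz L., and Uzawa H., *Studies in Linear and Non-Linear Programming*, Stanford (1958).

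6. van den Dries L., *Tame Topology and O-minimal Structures*, Cambridge (1998).

7. van den Dries L. and Miller C., Geometric categories and o-minimal structures, *Duke Math. J.*, 84, pp. 497–540 (1996).

8. Miller C., Exponentiation is hard to avoid, *Proc. Amer. Math. Soc.*, 122, pp. 257–259 (1994).

9. Dafermos C.M. and Slemrod M., Asymptotic behavior of nonlinear contraction semigroups, *J. Funct. Anal.*, 13, pp. 97–106 (1973).

10. Holding T. and Lestas I., Stability and instability in saddle point dynamics, Parts I and II, *IEEE Trans. Automat. Control*, 66 (2021).

11. Borwein J.M., Li G., and Tam M.K., Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity, arXiv:1510.06823.

12. Csetnek E.R., Eberhard A., and Tam M.K., Convergence rates for boundedly regular systems, arXiv:2004.00818.

13. Liu T. and Lourenço B.F., Concrete convergence rates for common fixed point problems under Karamata regularity, arXiv:2407.13234.

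14. Golowich N., Pattathil S., Daskalakis C., and Ozdaglar A., Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, arXiv:2002.00057.

15. Brézis H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, Amsterdam (1973).

16. Fukushima M., Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Programming*, 53, pp. 99–110 (1992).

17. Hofbauer J. and Sorin S., Best response dynamics for continuous zero-sum games, *Discrete Contin. Dyn. Syst. Ser. B*, 6, pp. 215–224 (2006).
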